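# How Much Can Replay Buy? A Sharp Law for Sampling the Past in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner with a fixed training budget must divide it between the current task and earlier ones. We determine how much this choice can matter for the Average Lifelong Error (ALE). Following Lanzillotta et al. (2026), we model replay as drawing fresh samples from past tasks. The loss is logarithmic, and only samples are charged for: memory and computation are free.

Let tasks last $N$ steps and come from any class that can be learned to error $r(m)$ from $m$ samples. We show that every learner, however adaptive its replay, can be converted into one that samples only the current task. On every task sequence, the new ALE is at most $1+2m/N$ times the old one, plus $r(m)$. If $r(m)\propto m^{-\alpha}$, replay can therefore raise the gain over single-task learning at most to the power $1+1/\alpha$, up to constants.

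When the learning curve is near-optimal and decays at most polynomially, this bound is tight. Moreover, a bounded number of environments, two in linear regression, prevents any single learner from collecting the benefit of replay in all of them. In this worst-case sense, sampling only the current task is an optimal objective up to constants. Finally, if one-way functions exist, the conversion cannot run in polynomial time in general.

## 1 Introduction

Replay is usually justified as a defence against forgetting. That justification disappears when a learner is judged only on the task in front of it. Every sample spent on an old task is then taken away from the task being scored, and can pay off only by improving later predictions.

Lanzillotta et al. (2026) study this situation under the Average Lifelong Error of Kumar et al. (2025). They compare Joint-Task Learning (JTL), which samples all tasks seen so far, with Independent-Task Learning (ITL), which samples the current one. Neither always wins. They propose *Predictive CL*, in which the training distribution may be any function of the history, and ask whether some single objective provably minimizes the ALE. Their analysis covers three fixed sampling rules under SGD and leaves learned rules open.

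We treat all sampling rules and all optimizers at once. Two questions arise. How much can the best replay rule gain over never sampling the past? And can one rule obtain that gain without knowing the environment?

Both answers depend only on the learning curve of a *single* task. Call a learner's *gain* the factor by which its ALE falls below the error reachable from one task's data. For a learning curve of order $1/m$, replay can square the gain, and can do no more. Yet there are families of environments on which no single learner obtains this improvement throughout. On those families, the best guarantee is already met, up to constants, without replay.

**Contributions.** All results use the fresh-sample model of Section 2.

1. **Removing replay.** Under log loss, any learner can be converted into a current-task learner at a cost set by the learning curve (Theorem 3). Nothing is assumed about how tasks are related. The conversion may use unbounded memory and computation.
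2. **The Replay Exponent.** For a learning curve $m^{-\alpha}$, replay raises the gain at most to the power $1+1/\alpha$, up to constants (Corollary 4). Every regular class attains this exponent (Theorem 7).
3. **The optimal objective.** For regular classes, no learner is within a constant factor of optimal on all families of a fixed number of environments. Current-task sampling achieves the best worst-case guarantee on such families, up to constants (Corollary 8).
4. **Quadratic losses.** In Gaussian linear regression with a common input covariance and bounded parameters, the law holds for the usual squared loss, and two environments suffice (Theorem 9).
5. **Computation.** Assuming one-way functions, no comparable conversion exists for polynomial-time learners (Theorem 11).

## 2 Background & Setup

### 2.1 Learners under a Sampling Budget

Observations lie in a standard Borel space. Tasks belong to a known class $\mathcal P=\{P_\theta:\theta\in\Theta\}$ with a measurable parametrization. A lifetime consists of $K$ tasks $P^1,\dots,P^K\in\mathcal P$, each lasting $N$ steps. We write $T=KN$, and $z(n)=\lceil n/N\rceil$ for the task at step $n$. An *environment* $\nu$ is a distribution over task sequences. It does not react to the learner.

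> **Definition 1 (Learner).** At step $n$, a learner uses its random seed and its history to output a predictive distribution $q_n$ and choose an index $j_n\le z(n)$. It then receives one fresh sample from $P^{j_n}$. The step is a *replay step* if $j_n<z(n)$. A *current-task learner* has no replay steps.

We measure the excess log loss,
$$
\mathrm{ALE}(\mathcal A)=\frac1T\sum_{n=1}^T\mathbb E\,\mathrm{KL}\big(P^{z(n)}\,\|\,q_n\big),
$$
and write $\mathrm{ALE}_\nu$ for its average under $\nu$. For pairs $(x,y)$ with a known input law shared by all tasks, this is the excess cross-entropy of the label.

Definition 1 covers JTL, the Window algorithm, and any learned rule for mixing seen tasks and generated data, with any optimizer. Mini-batch methods are included by letting $N$ count examples.

Storing and re-reading examples already drawn is free for every learner, including current-task learners. What we price is the decision to spend the budget on old tasks. This is the relevant decision when each task has more data than the budget can process (Prabhu et al., 2023).

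### 2.2 The Single-Task Learning Curve

> **Definition 2 (Learning curve).** A nonincreasing function $r:\mathbb N\to(0,\infty]$ is a *learning curve* for $\mathcal P$ if, for each $m$, some estimator $\hat P_m$ satisfies
> $$\sup_{P\in\mathcal P}\ \mathbb E_{O_1,\dots,O_m\sim P}\,\mathrm{KL}\big(P\,\|\,\hat P_m(O_1,\dots,O_m)\big)\le r(m).$$
> The *gain* of a learner is $r(N)/\mathrm{ALE}$.

Any risk bound for the class supplies a learning curve. No convexity is involved, so $\mathcal P$ may be the set of distributions represented by a neural network.

### 2.3 Why Replay Can Help

Let observations be $\mathcal N(\theta,1)$, and let $M$ be a perfect square. A task with $\theta\sim\mathcal N(0,1/(N\sqrt M))$ appears once. It is followed by $M$ tasks with $\theta=0$, and then returns for $\sqrt M$ tasks.

A current-task learner has total excess loss at least the mutual information between $\theta$ and the stream, which exceeds $\frac12\ln2$.

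A learner with replay can predict $\mathcal N(0,1)$ on the first appearance, at cost $1/(2\sqrt M)$. It then spends the quiet period on $MN$ samples of the first task and predicts with their mean, at a further cost $1/(2\sqrt M)$.

Replay thus wins by an unbounded factor. It lets a learner study a task for much longer than it is scored on that task.

## 3 The Value of Replay

### 3.1 Removing Replay

> **Theorem 3 (Removing replay).** Let $r$ be a learning curve for $\mathcal P$.
>
> (a) For every learner $\mathcal A$ and every $m\ge1$, there is a current-task learner $\mathcal B$ such that, on every task sequence in $\mathcal P$,
> $$\mathrm{ALE}(\mathcal B)\le\Big(1+\frac{2m}N\Big)\mathrm{ALE}(\mathcal A)+r(m).$$
>
> (b) For learners $\mathcal A_1,\mathcal A_2,\dots$ and positive weights $p_i$ summing to one, there is a single current-task learner $\mathcal B^\star$ such that, on every task sequence in $\mathcal P$ and for all $i,m$,
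> $$\mathrm{ALE}(\mathcal B^\star)\le\Big(1+\frac{2m}N\Big)\mathrm{ALE}(\mathcal A_i)+r(m)+\frac1T\ln\frac{m(m+1)}{p_i}.$$

The learner $\mathcal B$ runs $\mathcal A$ on *imagined* replay. When $\mathcal A$ asks for an old task, the first $2m$ samples are generated from $\mathcal A$'s own earlier predictions on that task. Later samples are generated by $\hat P_m$, fitted to earlier imagined samples. Finally, $\mathcal B$ averages over all imagined histories, weighting each by how well it has predicted the real stream.

The two terms of the bound correspond to these two stages. The early samples are cheap to imagine because $\mathcal A$ was already scored on that task. The later ones cost $r(m)$ each, and the budget limits their number.

### 3.2 The Replay Exponent

Taking $m=N$ shows that replay is worth at most a factor of four to a learner whose ALE is at least $r(N)$. For more accurate learners we optimize $m$.

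> **Corollary 4 (Replay Exponent).** Suppose $r(m)=r(N)(N/m)^\alpha$ for $m\ge N$, with $\alpha>0$. If some learner has gain at least $\Gamma\ge1$ in an environment, then some current-task learner has gain at least $\Gamma^{\alpha/(1+\alpha)}/6$ in it.

We call $1+1/\alpha$ the *Replay Exponent*. It equals $2$ at the parametric rate, and grows as single tasks become harder to learn. Large benefits also require replay to be concentrated on a few tasks.

> **Corollary 5 (JTL and Window sampling).** Suppose that during task $k$, the learner $\mathcal A$ draws each $j_n$ independently and uniformly from the last $\min(W,k)$ tasks. For any class and any optimizer, there is a current-task learner $\mathcal B$ with $\mathrm{ALE}(\mathcal B)\le(1+\ln W)\,\mathrm{ALE}(\mathcal A)$ on every task sequence. JTL is the case $W=K$.

## 4 Is There a Single Optimal Objective?

A learning curve is only an upper bound, so a converse needs it to be accurate. For a prior $\pi$ on $\Theta$, the *Bayes risk with $n$ samples* is the least value of $\mathbb E\,\mathrm{KL}(P_\theta\|\hat P)$ over estimators using $n$ samples, with $\theta\sim\pi$.

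> **Assumption 6 (Regularity on $[N,m]$).** There is $\kappa\in(0,\frac12]$ such that, for each integer $n\in[N,m]$, we have $r(n)<\infty$ and some prior has Bayes risk with $2n$ samples at least $\kappa\,r(n)$.

This says that $r$ is optimal up to constants, and that doubling the data reduces it by at most a constant factor. It holds whenever a power-law upper bound is matched by a Fano or Assouad lower bound, since those are bounds on Bayes risks. Smooth densities bounded away from zero are an example (Yang and Barron, 1999).

> **Theorem 7 (Tightness).** There are an integer $G$ and a constant $c>0$, depending only on $\kappa$, with the following property. Let $M\ge G$ be an integer, let $m=MN$, and suppose Assumption 6 holds. For all sufficiently large $K$, there are environments $\nu_1,\dots,\nu_G$ such that:
>
> (i) in each $\nu_g$, some learner has ALE at most $r(m)/M$;
>
> (ii) in each $\nu_g$, every current-task learner has ALE at least $c\,r(m)$;
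>
> (iii) every learner, with any replay rule, has ALE at least $c\,r(m)$ in at least one $\nu_g$.

For a regular power law, (i) gives gain $M^{1+\alpha}$ while (ii) caps the gain at $M^\alpha/c$. The Replay Exponent is therefore exact.

In these environments, $G$ groups of tasks appear briefly, a quiet period follows, and one group returns. Each group forms a codeword of an error-correcting code. The quiet period is long enough to decode one group by replay, but far too short to decode all of them.

Call an environment *solvable* if some learner has ALE at most $r(m)/M$ in it. Theorems 3(b) and 7 combine as follows.

> **Corollary 8 (Current-task sampling is minimax optimal).** Assume the setting of Theorem 7. For any $G$ solvable environments, one current-task learner has ALE at most
> $$4r(m)+T^{-1}\ln\big(Gm(m+1)\big)$$
> in all of them. For large $K$, there are $G$ solvable environments on which no learner, with or without replay, has ALE below $c\,r(m)$ in all of them.

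Among current-task learners, uncertainty about the environment is almost free: mixing $G$ of them costs $(\ln G)/T$. Learners that replay cannot be mixed in this way, because each needs its own samples. Uncertainty then costs a factor of order $M$, however long the lifetime.

So no objective is optimal everywhere, even up to constants. The best worst-case compromise is to sample the current task and carry the past in the predictor.

## 5 Quadratic-Loss Analysis

Let $x\sim\mathcal N(0,\Sigma_x)$ in $\mathbb R^d$, with $\Sigma_x\succ0$ known, and let $y=\theta^\top x+\sigma\xi$ with $\xi\sim\mathcal N(0,1)$ and $\sigma$ known. Then
$$
\mathrm{KL}(P_\theta\|P_{\theta'})=\frac{\|\theta-\theta'\|_{\Sigma_x}^2}{2\sigma^2}.
$$
For learners that output a parameter vector, our ALE is thus the excess quadratic loss of Lanzillotta et al., in units of $\sigma^2$. Least squares gives the learning curve $r(m)=d/m$ for $m\ge2d+2$.

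> **Theorem 9 (Square law).** Let $N\ge2d+2$ and $\Theta=\{\theta:\|\theta\|_{\Sigma_x}\le\beta\sigma\}$ with $\beta\ge1$. Let all learners output parameter vectors.
>
> (a) If some learner has ALE at most $v\in(0,d/N]$ in an environment, then some current-task learner has ALE at most $48(1+\beta^2)\sqrt{vd/N}$ in it.
>
> (b) Let $v=d/(M^2N)$ for an integer $M\ge10$, and let $K$ be sufficiently large. There are two environments, each admitting a learner with ALE at most $v$, such that every learner has ALE at least $10^{-4}\sqrt{vd/N}$ in one of them. Every current-task learner has ALE at least this large in both.

Boundedness is used only to turn a predictive distribution into a parameter. For standard optimizers, the conversion of Theorem 3 is also efficient.

> **Proposition 10.** In this model with $\Theta=\mathbb R^d$, let $\mathcal A$ be SGD whose step sizes, momentum, resets and sampling schedule are independent of the data. For $m\ge2d+2$, Theorem 3(a) holds for a randomized $\mathcal B$ that computes its predictive distributions with $\mathrm{poly}(T,d)$ arithmetic operations.

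## 6 The Role of Computation

For general learners, the computation used by $\mathcal B$ cannot be avoided. Consider coins on $\{\pm1\}$ with mean in $[-\frac12,\frac12]$. Laplace's rule gives $r(m)=1/(m+1)$.

> **Theorem 11 (Replay can replace computation).** Assume one-way functions exist. Fix $N$ and an integer $a\ge3$, and let $K=3\lambda^a$ with $\lambda\to\infty$. There are environments of coins in which a polynomial-time learner has ALE $O(K^{-2+2/a}\ln K)$, while every polynomial-time current-task learner has ALE at least $1/(25N)$ for all large $\lambda$.

In the same environments, Theorem 3 gives a current-task learner whose ALE tends to zero. Any benefit of replay beyond the Replay Exponent must therefore come from limits on resources other than samples.

## 7 Interdisciplinary Literature Review

**Continual Learning.** The closest work is Lanzillotta et al. (2026), from whom we take the sampling model and the question. Their comparisons are between particular SGD algorithms, so they are compatible with Corollary 5, whose comparator is unrestricted. Demidovich and Richtárik (2027) show that windows are minimax optimal, up to conditioning, for regression with bounded drift speed. Gafni et al. (2026) quantify the value of reusing stored observations when a mean recurs. Both fix a form of non-stationarity, and neither lets the learner choose which task to sample. Meng et al. (2026) find empirically that selective replay improves forward transfer. The memory bounds of Knoblauch et al. (2020) and Chen, Papadimitriou and Peng (2022) concern performance on past tasks.

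Generating replay from earlier models goes back to Robins (1995) and Shin et al. (2017). Our construction adds reweighting by the real stream, which is what yields a guarantee.

**Multi-Task Learning.** Chen, Du and Jamieson (2022) show that choosing source tasks actively can reduce sample complexity for shared linear representations. Xu and Tewari (2022) compare oracle and adaptive curricula. Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) prove limits on adapting to unknown task relevance. Theorem 7(iii) is similar in spirit, but its obstacle is the sampling budget, and it has a matching upper bound for every regular class.

**Information Theory and Cryptography.** Our tools are classical. They are mixture codes (Merhav and Feder, 1998), the chain rule for adaptively collected data (Lattimore and Szepesvári, 2020), and random coding (Polyanskiy and Wu, 2025). Theorem 11 adapts the idea of Decatur, Goldreich and Ron (1999) that extra samples can reveal a cryptographic secret.

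## 8 Discussion and Conclusion

In the fresh-sample model, the worst-case statistical value of replay is governed by the single-task learning curve. Replay can bring a polynomial improvement, but only by concentrating on the right past tasks. On the hardest families of environments, a learner cannot know in time which tasks those are.

For Predictive CL, this separates two uses of a model of the future. Using it to form predictions costs no samples, so competing models can be combined. Using it to choose samples commits the budget to one model.

**Limitations.** *Resources.* Theorem 3 does not bound memory or time, and does not say that a replay buffer is useless to SGD.

*Loss and class.* Tasks must lie in the class, and the loss must score everything that varies between them. Unknown shifts of unscored inputs are not covered. We also assume known task boundaries and equal durations.

*Worst-case tightness.* The environments of Theorem 7 are designed, and its constants are large. Corollary 8 does not exclude that one replay rule helps throughout some other family of environments.

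## References

Chen, X., Papadimitriou, C., and Peng, B. (2022). Memory bounds for continual learning. *FOCS*.

Chen, Y., Du, S., and Jamieson, K. (2022). Active multi-task representation learning. *ICML*.

Decatur, S., Goldreich, O., and Ron, D. (1999). Computational sample complexity. *SIAM J. Computing*.

Demidovich, Y., and Richtárik, P. (2027). Drift, computation, and prediction: Toward an optimization foundation for continual learning. arXiv:2612.43520.

Gafni, T., Iyengar, G., and Zeevi, A. (2026). Data reuse in non-stationary learning. arXiv:2610.10340.

Hanneke, S., and Kpotufe, S. (2022). A no-free-lunch theorem for multitask learning. *Annals of Statistics*.

Hanneke, S., and Xu, M. (2026). When more data doesn't help: Limits of adaptation in multitask learning. arXiv:2601.20774.

Håstad, J., Impagliazzo, R., Levin, L., and Luby, M. (1999). A pseudorandom generator from any one-way function. *SIAM J. Computing*.

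Knoblauch, J., Husain, H., and Diethe, T. (2020). Optimal continual learning has perfect memory and is NP-hard. *ICML*.

Kumar, S., Marklund, H., Rao, A., Zhu, Y., Jeon, H. J., Liu, Y., and Van Roy, B. (2025). Continual learning as computationally constrained reinforcement learning. *Foundations and Trends in Machine Learning*.

Lanzillotta, G., Samiei, M., Precup, D., Pascanu, R., and Vernade, C. (2026). To retain or to adapt? Generalizing continual learning. *TMLR*. arXiv:2607.05609.

Lattimore, T., and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Meng, Y., Liu, Z., Zhao, Z., and Chen, Y. (2026). Rethinking transfer in continual learning: A replay-based realisation. arXiv:2607.15587.

Merhav, N., and Feder, M. (1998). Universal prediction. *IEEE Trans. Information Theory*.

Polyanskiy, Y., and Wu, Y. (2025). *Information Theory: From Coding to Learning*. Cambridge University Press.

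Prabhu, A., et al. (2023). Computationally budgeted continual learning: What does matter? *CVPR*.

Robins, A. (1995). Catastrophic forgetting, rehearsal and pseudorehearsal. *Connection Science*.

Shin, H., Lee, J. K., Kim, J., and Kim, J. (2017). Continual learning with deep generative replay. *NeurIPS*.

Xu, Z., and Tewari, A. (2022). On the statistical benefits of curriculum learning. *ICML*.

Yang, Y., and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*.

# Appendix

## A Theoretical Proofs

**Roadmap.** Section A.1 bounds the cost of imitating an adaptively sampled task, and A.2 derives the results of Section 3. Section A.3 builds the hard environments. They are used in A.4 for general classes and in A.5 for quadratic losses. Section A.6 proves Theorem 11.

Logarithms are natural, $I$ is mutual information, and $\mathrm H$ is entropy. We repeatedly use the fact that, for any kernel $Q_C$ depending only on $C$,
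$$
\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(B\mid A,C)\,\|\,Q_C\big)\ge I(A;B\mid C),\tag{1}
$$
with equality when $Q_C=\mathrm{Law}(B\mid C)$.

### A.1 Imitating a Task

Cut a sequence $Y_1,Y_2,\dots$ into consecutive blocks of length $m$. Given a distribution $q$, the *$(q,m)$-generator* assigns a distribution $g_i$ to each position $i$:

- in blocks 1 and 2, $g_i=q$;
- in block $t\ge3$, $g_i$ is $\hat P_m$ applied to block $t-1$.

> **Lemma 12.** Let $Y_1,Y_2,\dots$ be i.i.d. from $P\in\mathcal P$, and let $\zeta$ be independent of them. Let $q$ be determined by $\zeta$. Let $S$ be a bounded random integer such that each event $\{S>i\}$ is determined by $\zeta,Y_1,\dots,Y_i$. Then
> $$\mathbb E\sum_{i\le S}\mathrm{KL}(P\|g_i)\le2m\,\mathbb E\,\mathrm{KL}(P\|q)+r(m)\,\mathbb ES.$$

*Proof.* Blocks 1 and 2 contribute at most the first term. For $t\ge2$, block $t+1$ contributes only if $S>tm$. Its contribution is therefore at most
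$$
m\,\mathbf 1\{S>(t-1)m\}\ \mathrm{KL}\big(P\,\|\,\hat P_m(\text{block }t)\big).
$$
The indicator is determined by $\zeta$ and blocks $1,\dots,t-1$, so it is independent of block $t$. The expectation is thus at most $m\,r(m)\Pr(S>(t-1)m)$. Finally, $m\sum_{t\ge2}\mathbf 1\{S>(t-1)m\}\le S$. ∎

### A.2 Proofs for Section 3

*Proof of Theorem 3.* Fix a task sequence. We define two laws for a run of $\mathcal A$ with seed $U$.

**Step 1: the real run.** Under $\mathbb P$, each step $n$ produces a stream sample $X_n\sim P^{z(n)}$. If $j_n=z(n)$, then $\mathcal A$ receives $X_n$. Otherwise $X_n$ is hidden from $\mathcal A$, which receives an independent sample from $P^{j_n}$.

This is a run of $\mathcal A$ as in Definition 1. The stream $X=(X_1,\dots,X_T)$ has exactly the law seen by a current-task learner.

**Step 2: the imagined run.** Let $\bar q_j$ be the average of the $N$ predictions that $\mathcal A$ makes during task $j$. It is available before any replay of task $j$. The law $\mathbb Q$ is defined like $\mathbb P$, with two changes:

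- $X_n$ is drawn from $q_n$;
- successive replay samples of task $j$ are drawn from the $(\bar q_j,m)$-generator.

The law $\mathbb Q$ does not depend on the task sequence.

**Step 3: comparing the runs.** Let $S_j$ count the replay samples of task $j$, and let $g^j_i$ be the generator's distributions for them. The chain rule gives
$$
\mathrm{KL}(\mathbb P\|\mathbb Q)=T\,\mathrm{ALE}(\mathcal A)+\sum_j\mathbb E\sum_{i\le S_j}\mathrm{KL}(P^j\|g_i^j).\tag{2}
$$
Under $\mathbb P$, we may draw an i.i.d. list of replay samples for each task in advance. Lemma 12 then applies to task $j$, with $\zeta$ consisting of $U$, $X$ and the lists of the other tasks. By convexity of KL,
$$
\sum_j\mathbb E\,\mathrm{KL}(P^j\|\bar q_j)\le\frac TN\,\mathrm{ALE}(\mathcal A).\tag{3}
$$
Since $\sum_jS_j\le T$, we obtain
$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\le T\Big[\Big(1+\frac{2m}N\Big)\mathrm{ALE}(\mathcal A)+r(m)\Big].
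$$

**Step 4: the current-task learner.** Let $\mathcal B$ predict $\mathbb Q(X_n\in\cdot\mid X_1,\dots,X_{n-1})$. The chain rule and data processing give
$$
T\,\mathrm{ALE}(\mathcal B)=\mathrm{KL}(\mathbb P_X\|\mathbb Q_X)\le\mathrm{KL}(\mathbb P\|\mathbb Q).
$$
This proves (a).

For (b), let $\mathbb Q^{i,m}_X$ be the imagined stream law for $\mathcal A_i$ and $m$. Let $\mathcal B^\star$ predict with the conditionals of
$$
\mathbb Q^\star=\sum_{i,m}\frac{p_i}{m(m+1)}\,\mathbb Q_X^{i,m}.
$$
Since $\mathbb Q^\star$ dominates each summand,
$$
\mathrm{KL}(\mathbb P_X\|\mathbb Q^\star)\le\mathrm{KL}(\mathbb P_X\|\mathbb Q_X^{i,m})+\ln\frac{m(m+1)}{p_i}.\qquad∎
$$

*Proof of Corollary 4.* Average Theorem 3(a) over the environment, with $m=MN$ and $M=\lceil\Gamma^{1/(1+\alpha)}\rceil$. Since $1+2M\le5\Gamma^{1/(1+\alpha)}$, the bound is at most
$$
r(N)\Big(\frac{1+2M}\Gamma+M^{-\alpha}\Big)\le6\,r(N)\,\Gamma^{-\alpha/(1+\alpha)}.\qquad∎
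$$

*Proof of Corollary 5.* In Step 2, generate every replay sample of task $j$ from $\bar q_j$. The count $S_j$ depends only on indices drawn after task $j$, so it is independent of $\bar q_j$. Moreover,
$$
\mathbb ES_j\le N\sum_{k=j+1}^{j+W-1}\frac1{\min(W,k)}\le N\sum_{k=2}^W\frac1k\le N\ln W.
$$
By (3), the last term of (2) is at most $T\ln W\cdot\mathrm{ALE}(\mathcal A)$. Step 4 concludes the proof. ∎

### A.3 The Hard Environments

Let $m=MN$. A *probe* is a prior $\pi$ on $\Theta$ together with a distribution $Q$, such that
$$
\varepsilon:=\mathbb E_\pi\mathrm{KL}(P_\theta\|Q)<\infty,\qquad J:=\frac1mI(\theta;O_1,\dots,O_m)>0.
$$
Here $\theta\sim\pi$, and the $O_i$ are i.i.d. from $P_\theta$. Thus $\varepsilon$ is the cost per step of ignoring such a task, and $mJ$ is the information gained by studying it.

**Codebook.** Fix $0<R<mJ$. A codebook of length $L$ assigns parameters $\theta_1(\omega),\dots,\theta_L(\omega)$ to each of $\lceil\exp(LR)\rceil$ keys $\omega$. Let $\omega$ be uniform, and let $Z=(Z_{\ell,i})$ consist of $m$ independent samples from each $P_{\theta_\ell(\omega)}$.

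We use Shannon's random coding theorem for the memoryless channel $\theta\mapsto(O_1,\dots,O_m)$. It states that if all entries are drawn independently from $\pi$ and $R<mJ$, then the expected probability of misdecoding $\omega$ from $Z$ tends to zero as $L\to\infty$.

By Markov's inequality, with probability at least $1/3$, both this error probability and the sum in (4) are at most three times their means. We fix such a codebook for each $L$. Its decoding error is $o(1)$, and with Fano's inequality we get
$$
\sum_{\ell=1}^L\mathbb E\,\mathrm{KL}(P_{\theta_\ell(\omega)}\|Q)\le3L\varepsilon,\qquad\mathrm H(\omega\mid Z)=o(L).\tag{4}
$$

**Environments.** Fix integers $G,M'\ge1$, put $m'=M'N$, and suppose $K\ge L(G+M+M')$. Fix one known *idle* task in $\mathcal P$. The environment $\nu_g$ draws independent uniform keys $\omega_1,\dots,\omega_G$ and presents four phases:

1. *Padding:* idle tasks, as many as needed to bring the total to $K$.
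2. *Probes:* the $GL$ tasks $P_{\theta_\ell(\omega_h)}$, for $h\le G$ and $\ell\le L$.
3. *Quiet period:* $LM$ idle tasks.
4. *Return:* for $\ell=1,\dots,L$, a run of $M'$ copies of $P_{\theta_\ell(\omega_g)}$.

Under $\nu_g$, the probes of group $g$ and all return tasks are said to *carry* $\omega_g$. For a given learner, let $S_g$ count the samples it takes from these tasks. Let $\mathcal H$ be its entire history, including its seed.

> **Lemma 13.** For large $L$, the following hold.
>
> (a) Some learner $\mathcal A_g$ has $T\,\mathrm{ALE}_{\nu_g}(\mathcal A_g)\le4GLN\varepsilon$.
>
> (b) Every learner satisfies, with an $o(L)$ term that does not depend on the learner,
> $$T\,\mathrm{ALE}_{\nu_g}\ge\frac{M'}M\big(LR-I(\omega_g;\mathcal H)-o(L)\big).$$
>
> (c) Every learner has $\mathbb E_{\nu_g}S_g\le L(N+m/G+m')$ for some $g$. A current-task learner satisfies this for every $g$.
>
> (d) For every $b\ge1$, we have $I(\omega_g;\mathcal H)\le6bL\varepsilon+r(b)\,\mathbb E_{\nu_g}S_g$. If $\mathrm{KL}(P_\theta\|Q)=\varepsilon$ for all codebook entries, then also $I(\omega_g;\mathcal H)\le\varepsilon\,\mathbb E_{\nu_g}S_g$.

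*Proof.* (a) The learner predicts idle tasks exactly. It predicts $Q$ on the probes, which by (4) costs at most $3GLN\varepsilon$.

The quiet period has $Lm$ steps. The learner uses them to sample each probe of group $g$ exactly $m$ times, obtaining $Z$.

During the return, it samples the current task and predicts by Bayes' rule, given $Z$ and the return samples so far. By the chain rule, the cost is the conditional mutual information between $\omega_g$ and the return samples given $Z$. This is at most $\mathrm H(\omega_g\mid Z)=o(L)$.

(b) Let $Z$ be a fresh array of samples for the key $\omega_g$, independent of $\mathcal H$ given $\omega_g$. Every prediction is a function of $\mathcal H$. By (1), each of the $m'$ return steps on $P_{\theta_\ell(\omega_g)}$ therefore costs at least $I(\omega_g;Z_{\ell,1}\mid\mathcal H)$.

The entries of $Z$ are independent given $(\omega_g,\mathcal H)$, so
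$$
m\sum_\ell I(\omega_g;Z_{\ell,1}\mid\mathcal H)\ \ge\ I(\omega_g;Z\mid\mathcal H)\ \ge\ \mathrm H(\omega_g)-I(\omega_g;\mathcal H)-\mathrm H(\omega_g\mid Z).
$$
Multiply by $m'/m=M'/M$, and use $\mathrm H(\omega_g)\ge LR$ and (4).

(c) Before the return phase, the run has the same law under all $\nu_g$. In that time the learner takes at most $GLN+Lm$ samples from probes. Some group therefore receives at most $LN+Lm/G$ of them in expectation. The return phase adds at most $Lm'$. A current-task learner has $S_g=L(N+m')$.

(d) Let $\omega_{-g}$ denote the other keys. They are independent of $\omega_g$, so $I(\omega_g;\mathcal H)\le I(\omega_g;\mathcal H\mid\omega_{-g})$. We bound the latter by (1).

For the reference law, run the learner with true samples from every task that does not carry $\omega_g$. For each $\ell$, treat probe $\ell$ of group $g$ and its return copies as one source, and draw its samples from the $(Q,b)$-generator. This law depends only on $\omega_{-g}$.

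Condition on all keys, apply the chain rule, and use Lemma 12 for each source. Averaging over the keys with (4) gives the first bound. For the second, draw all samples of these sources from $Q$. Each then contributes exactly $\varepsilon$. ∎

### A.4 Proof of Theorem 7

> **Lemma 14.** Under Assumption 6, there is a probe with $\varepsilon\ge J\ge\frac\kappa2\big(\varepsilon+r(m)\big)$.

*Proof.* Take the prior given by Assumption 6 at $n=m$. By (1), its Bayes risk with $t$ samples is
$$
i_t=I(\theta;O_{t+1}\mid O_1,\dots,O_t).
$$
This is nonincreasing in $t$. Moreover $i_m\le r(m)$ and $i_{2m}\ge\kappa r(m)$.

Let $\pi_o$ be the posterior given $(O_1,\dots,O_m)=o$, and let $Q_o=\mathbb E_{\pi_o}P_\theta$. Write $\varepsilon_o$ and $J_o$ for the two quantities associated with $(\pi_o,Q_o)$. Subadditivity of information gives $J_o\le\varepsilon_o$. Averaging over $o$,
$$
\mathbb E\,\varepsilon_o=i_m\le r(m),\qquad\mathbb E\,J_o=\frac1m\sum_{t=m}^{2m-1}i_t\ge\kappa\,r(m).
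$$
Hence $\mathbb E[J_o-\frac\kappa2\varepsilon_o]\ge\frac\kappa2r(m)$. Some $o$ with $\varepsilon_o<\infty$ attains at least this value. ∎

*Proof of Theorem 7.* Use the probe of Lemma 14, and set
$$
s=\Big\lceil\log_2\frac{192}\kappa\Big\rceil,\quad G=\big\lceil48\kappa^{-s-1}\big\rceil,\quad R=\frac{mJ}2,\quad M'=\Big\lfloor\frac MG\Big\rfloor,\quad b=\Big\lceil\frac m{2^s}\Big\rceil.
$$
Since $M\ge G\ge2^s$, we have
$$
\frac M{2G}\le M'\le\frac MG,\qquad N\le b\le\frac{2m}{2^s}\le\frac{\kappa m}{96}.
$$

**Step 1: the learner gains little information.** A Bayes risk with $2n$ samples is at most $r(2n)$. Assumption 6 therefore gives $r(2n)\ge\kappa r(n)$ on $[N,m]$. Applying this at $n=b,2b,\dots,2^{s-1}b$ yields $r(m)\ge r(2^sb)\ge\kappa^sr(b)$. Since $r(m)\le2J/\kappa$,
$$
r(b)\le2\kappa^{-s-1}J\le GJ/24.
$$
Take $g$ as in Lemma 13(c), so that $\mathbb E_{\nu_g}S_g\le3Lm/G$. For a current-task learner, any $g$ will do. By Lemma 13(d) and $\kappa\varepsilon\le2J$,
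$$
I(\omega_g;\mathcal H)\le\frac{\kappa mL\varepsilon}{16}+\frac{GJ}{24}\cdot\frac{3Lm}G\le\frac{LmJ}4.
$$
For large $L$, Lemma 13(b) now gives
$$
T\,\mathrm{ALE}_{\nu_g}\ge\frac{LmJ}{16G}.\tag{5}
$$

**Step 2: choosing the length.** Put $\Lambda=4GM\varepsilon/r(m)$ and $L=\lfloor K/\Lambda\rfloor$. Since $\varepsilon\ge\kappa r(m)/2$, we have
$$
\Lambda\ge2\kappa GM\ge3M\ge G+M+M'.
$$
So all phases fit in $K$ tasks, and $L\to\infty$ with $K$. By Lemma 13(a),
$$
\mathrm{ALE}_{\nu_g}(\mathcal A_g)\le\frac{4G\varepsilon}\Lambda=\frac{r(m)}M,
$$
which is (i). For large $K$ we have $L\ge K/(2\Lambda)$, so (5) gives
$$
\mathrm{ALE}_{\nu_g}\ge\frac{MJ}{32G\Lambda}=\frac{J\,r(m)}{128G^2\varepsilon}\ge\frac\kappa{256G^2}\,r(m).
$$
This proves (ii) and (iii) with $c=\kappa/(256G^2)$. ∎

*Proof of Corollary 8.* Apply Theorem 3(b), with equal weights, to the $G$ learners that witness solvability, and note that $(1+2M)/M\le3$. The second statement is Theorem 7(i) and (iii). ∎

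### A.5 Proofs for Quadratic Losses

After a linear change of variables, $\Sigma_x$ is the identity and $\sigma=1$. Least squares has
$$
\mathbb E\,\mathrm{KL}(P_\theta\|P_{\hat\theta})=\frac d{2(m-d-1)}\le\frac dm\qquad\text{for }m\ge2d+2.
$$

*Proof of Theorem 9(a).* Corollary 4 with $\alpha=1$ gives a current-task learner that outputs distributions and has ALE at most $6\sqrt{vd/N}$. We convert its predictions into parameters.

Let $h^2(P,q)=\int(\sqrt{dP}-\sqrt{dq})^2$, so that $h^2\le\mathrm{KL}$. Replace each prediction $q$ by a minimizer $\hat\theta$ of $\theta'\mapsto h(P_{\theta'},q)$ over the compact set $\Theta$. For the true parameter $\theta$, the triangle inequality gives $h(P_\theta,P_{\hat\theta})\le2h(P_\theta,q)$.

Put $u=\|\theta-\hat\theta\|^2/4\le\beta^2$. A Gaussian integral gives
$$
h^2(P_\theta,P_{\hat\theta})=2\big(1-(1+u)^{-1/2}\big)\ge\frac u{1+u}.
$$
Hence
$$
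\mathrm{KL}(P_\theta\|P_{\hat\theta})=2u\le8(1+\beta^2)\,\mathrm{KL}(P_\theta\|q).\qquad∎
$$

*Proof of Theorem 9(b).* Let $m=MN$, so that $\sqrt{vd/N}=d/m$ and $m\ge20d$.

**Step 1: the probe.** Let $\pi$ be uniform on $\{\pm\delta\}^d$ with $\delta^2=1/(20m)$, and let $Q=P_0$. Every such $\theta$ lies in $\Theta$ and has
$$
\mathrm{KL}(P_\theta\|Q)=\varepsilon=\frac d{40m}\le\frac1{800}.
$$
Let $\bar P=\mathbb E_\pi P_\theta^{\otimes m}$. Then $mJ=m\varepsilon-\mathrm{KL}(\bar P\|P_0^{\otimes m})$. Take $\theta,\theta'\sim\pi$ independent, and put $u=\theta^\top\theta'$, so that $|u|\le2\varepsilon$. The inequality $\mathrm{KL}\le\ln(1+\chi^2)$ gives
$$
\mathrm{KL}(\bar P\|P_0^{\otimes m})\le\ln\mathbb E\Big[\big(\mathbb E_x\exp(x^\top\theta\cdot x^\top\theta')\big)^m\Big]=\ln\mathbb E\Big[\big((1-u-2\varepsilon)(1-u+2\varepsilon)\big)^{-m/2}\Big].
$$
Since $-\ln(1-t)\le t+t^2$ for $|t|\le\frac12$, the last integrand is at most $\exp(mu+8m\varepsilon^2)$. Also,
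$$
\mathbb E\exp(mu)=\cosh(m\delta^2)^d\le\exp(dm^2\delta^4/2)=\exp(m\varepsilon/20).
$$
The divergence is therefore at most $m\varepsilon(\frac1{20}+8\varepsilon)\le m\varepsilon/10$. Thus $J\ge0.9\,\varepsilon$.

**Step 2: the environments.** Use the idle task $P_0$, and set
$$
G=2,\qquad R=0.85\,m\varepsilon,\qquad M'=\lfloor M/10\rfloor\ge M/20,\qquad L=\Big\lfloor\frac K{1.3M}\Big\rfloor.
$$
All phases fit, because $2+M+M'\le1.3M$.

**Step 3: the upper bound.** Modify the learner of Lemma 13(a) to output the decoded parameter during the return. The decoding error is $o(1)$, and any two probes have divergence at most $4\varepsilon$. The return therefore still costs $o(L)$. This learner outputs parameters, and its ALE is at most $8L\varepsilon/K\le8\varepsilon/(1.3M)\le v$.

**Step 4: the lower bound.** By Lemma 13(c) and (d), every learner has $I(\omega_g;\mathcal H)\le0.7Lm\varepsilon$ for some $g$. A current-task learner satisfies this for both values of $g$. Lemma 13(b) gives, for large $K$,
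$$
\mathrm{ALE}_{\nu_g}\ge\frac{0.15-o(1)}{20}\cdot\frac{LM}K\cdot\frac d{40m}\ge10^{-4}\,\frac dm.\qquad∎
$$

*Proof of Proposition 10.* In the proof of Theorem 3, replace $\bar q_j$ by $P_{\bar\theta_j}$, where $\bar\theta_j$ is the average iterate during task $j$. Inequality (3) still holds, by convexity of the quadratic loss. Use least squares for $\hat P_m$.

Let $V$ consist of the seed, the schedule, and the inputs of all replay samples. It has the same law under $\mathbb P$ and $\mathbb Q$, and is independent of $X$ under $\mathbb P$. Let $\mathcal B$ draw $V$ itself and predict $\mathbb Q(X_n\in\cdot\mid V,X_1,\dots,X_{n-1})$. Then
$$
T\,\mathrm{ALE}(\mathcal B)=\mathrm{KL}(\mathbb P_{V,X}\|\mathbb Q_{V,X})\le\mathrm{KL}(\mathbb P\|\mathbb Q).
$$
Given $V$ and the stream inputs, all SGD iterates and least-squares fits are affine in earlier labels. Under $\mathbb Q$, the at most $2T$ labels are therefore jointly Gaussian, with mean and covariance given by these affine recursions. Each prediction is one Gaussian conditioning. ∎

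### A.6 Proof of Theorem 11

We call a learner polynomial-time if it runs, and can sample from its predictions, in probabilistic time polynomial in $\lambda$.

One-way functions yield a pseudorandom generator that stretches a uniform seed $s\in\{\pm1\}^\lambda$ to $b\in\{\pm1\}^{k_0}$, where $k_0=\lambda^a$ (Håstad et al., 1999). In particular, for a uniform index $k$, no polynomial-time algorithm predicts $b_k$ from $b_1,\dots,b_{k-1}$ with probability above $\frac12+o(1)$.

**The environment.** Let $n_0=\lambda^{a-1}N$, and choose a power of two $\delta$ with
$$
\frac{6\ln T}{n_0}\le\delta^2\le\frac{24\ln T}{n_0}.
$$
For large $\lambda$, we have $\delta\le\frac12$. The first $\lambda$ tasks have means $\delta s_1,\dots,\delta s_\lambda$. Tasks $\lambda+1,\dots,2k_0$ are fair coins. The last $k_0$ tasks have means $b_1/2,\dots,b_{k_0}/2$.

**With replay.** The learner predicts a fair coin during the first $2k_0$ tasks. This costs at most $\lambda N\delta^2\le24\lambda^{2-a}\ln T$.

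During tasks $k_0+1,\dots,2k_0$, it samples each of the first $\lambda$ tasks $n_0$ times and takes majorities. By Hoeffding's inequality, it recovers $s$ except with probability at most $\lambda\exp(-n_0\delta^2/2)\le T^{-2}$.

It then runs the generator and predicts the remaining tasks accordingly. This costs nothing if $s$ is correct, and at most one per step otherwise. Its ALE is
$$
O(\lambda^{2-2a}\ln\lambda)=O(K^{-2+2/a}\ln K).
$$

**Without replay.** Fix a polynomial-time current-task learner. Let $p_k$ be the probability it assigns to $b_k$ at the first step of the $k$-th of the last $k_0$ tasks.

For each $s$, the samples it draws from the first $\lambda$ tasks have divergence at most $\lambda N\delta^2=o(1)$ from fair coins. By Pinsker's inequality, replacing them by fair coins changes $\mathbb Ep_k$ by $o(1)$, uniformly in $k$.

After this replacement, the learner's history can be simulated in polynomial time from $b_1,\dots,b_{k-1}$. A sample from its prediction is then a guess for $b_k$. Hence, for a uniform index $k$, we have $\mathbb Ep_k\le\frac12+o(1)$ in the original environment.

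The true probability of the outcome $b_k$ is $\frac34$. By the inequalities of Pinsker and Jensen, these $k_0$ first steps have average loss at least
$$
2\,\mathbb E\big(\tfrac34-p_k\big)^2\ge\tfrac18-o(1).
$$
Dividing their total by $T=3k_0N$ gives $\mathrm{ALE}\ge1/(25N)$ for all large $\lambda$. ∎
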